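\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf The Size of a Minimal Set of $t$-Spanning Motion Primitives\\ and the Best Choice of Headings for the Dubins Car}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many motion primitives a lattice planner needs in order to reproduce all shortest Dubins paths between lattice states to within a factor $t=1+\eps$. We work in the obstacle-free plane, with a fixed turning radius $R$ and a fixed grid of unit cell area. With $h$ equally spaced headings, the minimum number of primitives per state is
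\[
(1+o(1))\left(\frac{\pi^7R^2}{63\,h^5\eps^2}+\frac{h\ln(1/\eps)}{\sqrt{8\eps}}\right)
\]
as $\eps\to0$ and $h\to\infty$ at any relative rate. A set of this size can be computed with a number of real operations polynomial in $h$ and $1/\eps$. Among all heading sets that are the same at every grid point, about $2.96\,R^{1/3}\eps^{-1/4}\ln^{-1/6}(1/\eps)$ equally spaced headings are asymptotically best, and they require about $1.26\,R^{1/3}\eps^{-3/4}\ln^{5/6}(1/\eps)$ primitives per state. Letting one heading vary with position lowers the exponent from $3/4$ to $5/7$. This exponent is optimal for periodic lattices with boundedly many headings per point, one of them common to all points.
\end{abstract}

\section{Introduction}

A lattice planner restricts a vehicle to a grid of positions and a finite set of headings, and searches over concatenations of precomputed motions~\cite{PKK}. These motions, called primitives, form the control set. The control set $t$-spans the lattice if every optimal motion between lattice states can be replaced by a concatenation that is at most $t$ times as long. The designer makes two choices, the lattice and the control set, and pays for both through the branching factor of the search.

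The second choice is the minimum $t$-spanning control set (MTSCS) problem. Pivtoraiko and Kelly~\cite{PK} give a heuristic for it. Botros and Smith~\cite{BS19} prove that it is NP-hard in general, formulate it as a mixed integer linear program, and solve small instances for the Dubins car with four and eight headings. They treat several starting headings in~\cite{BS23}. In~\cite{BS19} they ask when the problem can be solved efficiently, and leave open how the lattice should be chosen for a given robot. Answering the latter question requires knowing how the optimum depends on $t$ and on the lattice.

For a car, this dependence is governed by the cost of passing through an intermediate lattice state, which we call a \emph{stop}. Suppose the car is driving straight and its direction differs by $\beta$ from the nearest lattice heading. A stop forces it to turn by $\beta$ and back, which wastes $2R(\beta-\sin\beta)$. With four headings and $R=4$ this can be as large as $0.62$ grid units, the entire allowance of a trip of length $62$ at $t=1.01$. More headings therefore make stops cheaper, although they also create more states to be reached. There is a second obstruction. The initial and final turns move the straight part of the path sideways, and may place it in a corridor between two rows of the grid, where there is nowhere to stop.

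We show that these two obstructions account for asymptotically all of a minimal control set. Our contributions are threefold, and all concern the obstacle-free plane with a fixed grid and turning radius. First, we find the optimum of the MTSCS problem for equally spaced headings, with its leading constants as $t\to1$ and $h\to\infty$, and we give a polynomial construction that attains it asymptotically. Second, we optimize over all heading sets. Third, we show that headings that vary with position beat every fixed heading set by a polynomial factor.

We know of no earlier asymptotic determination of the MTSCS optimum for a car-like vehicle. Guarantees for deterministic sample sets are given in~\cite{JIP,PS} in terms of dispersion or covering radius, and~\cite{JPBK} selects motion primitives by dispersion. The suboptimality of particular Euclidean grid neighborhoods is bounded in~\cite{KRHB}. The closest mathematical work is that of T\'oth~\cite{Toth}, who bounds the weight per vertex of Euclidean $(1+\eps)$-spanners of the square grid between $\Omega(\eps^{-3/4})$ and $O(\eps^{-1}\log\eps^{-1})$. Our forced motions are the Dubins analogue of his empty ellipse and empty slab conditions. The principle that a large lattice-free convex set lies essentially between two lattice lines is classical, and summing over the resulting corridors is familiar from the periodic Lorentz gas~\cite{BGW,Str}. Here the position of the path inside its corridor is not random. It is fixed by the turning circles, and we prove that it is equidistributed.

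\section{Background and Problem Statement}

\subsection{Dubins Lattices}

Fix $R>0$ and a \emph{grid} $\Lambda\subset\R^2$, that is, a point lattice whose fundamental cell has area one. Headings are unit vectors. We write $J$ for rotation by $\pi/2$, $\det(v,z)=Jv\cdot z$, and $\angle(v,z)\in[0,\pi]$ for the angle between two vectors. A unit speed curve is \emph{admissible} if its tangent $v$ satisfies $\angle(v(r),v(r'))\le|r-r'|/R$ for all $r,r'$.

For a finite nonempty $H\subset S^1$, the state lattice is $\Lambda\times H$. A \emph{motion} $(\theta,x,\phi)\in H\times\Lambda\times H$ takes $(p,\theta)$ to $(p+x,\phi)$. Its cost $c(\theta,x,\phi)$ is the length of a shortest admissible curve between these states. We write $H_h$ for a set of $h$ equally spaced headings. The lattices $L_1$ and $L_2$ of~\cite{BS19} are bounded parts of $\mathbb Z^2\times H_4$ and $\mathbb Z^2\times H_8$.

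\subsection{The Minimum $t$-Spanning Control Set Problem}

We use the objective of~\cite{BS23}, in which each starting heading has its own primitives.

\begin{problem}\label{prob}
A set $E$ of motions \emph{$(1+\eps)$-spans} $\Lambda\times H$ if every motion, of cost $c$ say, is a concatenation of motions in $E$ of total cost at most $(1+\eps)c$. The \emph{branching factor} of $E$ is the largest number of its motions that share a starting heading. Find a $(1+\eps)$-spanning set with the least branching factor, denoted $N(\eps,H)$.
\end{problem}

Let
\[
F(\eps,h)=\frac{\pi^7R^2}{63\,h^5\eps^2}+\frac{h\ln(1/\eps)}{\sqrt{8\eps}}.
\]
Implied constants, and the meaning of ``$\eps$ small'', may always depend on $\Lambda$ and $R$.

\begin{theorem}\label{thm:size}
For small $\eps$ and all $h\ge1$, we have $N(\eps,H_h)=\Theta(F(\eps,h))$. As $\eps\to0$ and $h\to\infty$ at any relative rate,
\[
N(\eps,H_h)\sim F(\eps,h).
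\]
A spanning set whose branching factor satisfies both estimates can be computed with a number of real arithmetic and trigonometric operations polynomial in $h$ and $1/\eps$.
\end{theorem}

\begin{theorem}\label{thm:best}
Let $C_*=(10\sqrt2\,\pi^7/63)^{1/6}\approx2.964$. As $\eps\to0$, the minimum over all finite heading sets satisfies
\[
\min_H N(\eps,H)\sim\frac{3C_*}{5\sqrt2}\,R^{1/3}\eps^{-3/4}\ln^{5/6}(1/\eps).
\]
It is attained asymptotically by $H_h$ with $h\sim C_*R^{1/3}\eps^{-1/4}\ln^{-1/6}(1/\eps)$.
\end{theorem}

Neither formula depends on the shape of the grid. For the third result, a \emph{periodic lattice} is a set $\{(p,\chi):p\in\Lambda,\ \chi\in H(p)\}$ in which the finite set $H(p)$ depends only on $p$ modulo $q\Lambda$, for some integer $q$. Its branching factor is the least maximum out-degree of a directed graph on its states, weighted by Dubins distance, that preserves all Dubins distances to within a factor $1+\eps$.

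\begin{theorem}\label{thm:vary}
(a) For every finite $H$ and small $\eps$, some periodic lattice of the form $H(p)=H\cup\{\omega(p)\}$, with $q=\lceil1/\eps\rceil$, has branching factor $O\big((|H|+1)\,\eps^{-5/7}\ln^{6/7}(1/\eps)\big)$.

(b) Fix $n$. As $\eps\to0$, every periodic lattice whose sets $H(p)$ have a common element and size at most $n$ has branching factor $\Omega_n(\eps^{-5/7})$.
\end{theorem}

All lower bounds count motions of the following kind.

\begin{definition}[Forced Motion]
A \emph{cheap stop} for a motion $(\theta,x,\phi)$ of cost $c$ is a lattice state $(p,\chi)$, other than $(0,\theta)$ and $(x,\phi)$, with $c(\theta,p,\chi)+c(\chi,x-p,\phi)\le(1+\eps)c$. A motion between distinct states is \emph{forced} if it has no cheap stop.
\end{definition}

By the triangle inequality, every spanning set contains every forced motion.

\subsection{Conventions}

The proofs use a small parameter $\gamma>0$, fixed before $\eps$. Constants in $O(\cdot)$ do not depend on $\gamma$, while those in $O_\gamma(\cdot)$ may. The symbol $o(1)$ refers to $\eps\to0$ with $\gamma$ fixed, uniformly in all other variables. A subset of $S^1$ is \emph{large} if its complement is a union of $O_\gamma(1)$ arcs of total length $O(\gamma)$. Put
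\[
\delta=\sqrt{2\eps},\qquad D_h=\frac{\pi^3R}{3h^3\eps},\qquad \Psi(h)=\frac{\pi D_h^2}{7}+\frac1\delta\ln\frac1\delta,\qquad f(\alpha)=R(\alpha-\sin\alpha).
\]
Then $h\Psi(h)=(1+o(1))F(\eps,h)$. The weighted arithmetic-geometric mean inequality gives
\begin{equation}\label{eq:negl}
\delta^{-1}+D_h^{1/2}\delta^{-3/4}=o(\Psi(h)).
\end{equation}
On $[0,\pi]$ the function $f$ is increasing, and $(1-\alpha^2/20)R\alpha^3/3\le2f(\alpha)\le R\alpha^3/3$.

\section{The Cost of a Stop}

\subsection{The Axis of a Motion}

A turn of radius $R$ from heading $\theta$ to heading $u$, or from $u$ to $\theta$, has displacement $\pm RJ(\theta-u)$. If $\alpha=\angle(\theta,u)<\pi$, the shorter turn has displacement
\[
a(\theta,u)=\sgn\det(\theta,u)\,RJ(\theta-u).
\]
Its component along $u$ is $R\sin\alpha$, which is less than the length of the turn by $f(\alpha)$. Its component across $u$ has size $R(1-\cos\alpha)\le R\alpha^2/2$.

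A motion $(\theta,x,\phi)$ is \emph{regular} if $|x|\ge12R$ and $x$ is farther than $4R$ from each of the lines $\R\theta$ and $\R\phi$.

\begin{lemma}\label{lem:axis}
For a regular motion there are $L>0$ and a unit vector $u$, on the same side as $x$ of both $\R\theta$ and $\R\phi$, such that $x=a(\theta,u)+Lu+a(\phi,u)$. The corresponding turn-straight-turn curve is optimal.
\end{lemma}

\begin{proof}
The arc $\{u:u\cdot x>0,\ |\det(u,x)|\le4R\}$ contains $x/|x|$ and none of $\pm\theta,\pm\phi$. On this arc, $\det(u,x-a(\theta,u)-a(\phi,u))$ is continuous. Since $|a|\le2R$, it is nonnegative at one end and nonpositive at the other. At a zero we obtain the decomposition, with $L\ge u\cdot x-2R>0$.

Let $\alpha=\angle(\theta,u)$ and $\alpha'=\angle(\phi,u)$. Consider any admissible curve realizing the motion, with tangent $v$ and length $\ell\ge12R$. Define a reference tangent $v_0$ on $[0,\ell]$ that turns from $\theta$ to $u$ during the first $R\alpha$ units, turns from $u$ to $\phi$ during the last $R\alpha'$ units, and equals $u$ in between. Put $\psi=\angle(v,u)$ and $\psi_0=\angle(v_0,u)$. The curvature bound gives $\psi\ge\psi_0$. We have $\int\cos\psi=u\cdot x$ and $\int\cos\psi_0=\ell-f(\alpha)-f(\alpha')$. Therefore
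\begin{equation}\label{eq:excess}
e:=\ell-(R\alpha+L+R\alpha')=\int_0^\ell(\cos\psi_0-\cos\psi)\ge0.\qedhere
\end{equation}
\end{proof}

By Dubins' theorem~\cite{Dub}, a shortest admissible curve consists either of three turns of radius $R$, or of a turn, a segment and a turn, where pieces may be empty. The first type has $|x|\le6R$. For each motion with $|x|\ge12R$ we fix an optimal curve of the second type, using Lemma~\ref{lem:axis} when the motion is regular. Its segment, from $A$ to $B=A+Lu$, is the \emph{axis} of the motion. The symbols $A,B,L,u,c$ will always refer to the motion under discussion. Note that
\[
|x-Lu|\le4R,\qquad\angle(x,u)=O(1/L),\qquad L\le c\le L+4\pi R.
\]

\subsection{Necessary Conditions for a Cheap Stop}

We first set aside the motions whose optimal curve happens to pass close to a grid point near one of its ends. Let $\Gamma_{\theta,u}$ be the unit speed curve that leaves $(0,\theta)$, makes the shorter turn to $u$, and continues straight. Put $K=2(\pi R+1)/\gamma$. Given $\rho>0$, call $(\theta,u)$ \emph{clear} if $\angle(\theta,u)\le\pi-\gamma$ and $\Gamma_{\theta,u}([0,K])$ has distance at least $\rho$ from $\Lambda\setminus\{0\}$.

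\begin{lemma}\label{lem:clear}
(a) There are $\rho=\rho(\gamma)$ and a large set $V$ such that, for each $\theta\in V$, the pair $(\theta,u)$ is clear for all $u$ in a large set.

(b) For each $\kappa>0$ there is $\rho=\rho(\gamma,\kappa)$ with the following property. On either side of any heading $\theta$ there is an arc of length $\rho$ on which $(\theta,u)$ is clear and $\rho\le\angle(\theta,u)\le\kappa$.
\end{lemma}

\begin{proof}
Only $O_\gamma(1)$ grid points $p\ne0$ are relevant. If the turn has sign $\sigma$, its center is $o=\sigma RJ\theta$ and the straight part lies on the line $\det(u,z-o)=-\sigma R$. This line passes within $\rho$ of $p$ only if $|\det(u,p-o)+\sigma R|<\rho$. That requires $|p-o|>R-\rho$, and so confines the sine of the angle from $u$ to $p-o$ to an interval of length $O(\rho)$. Thus, for any $\theta$, the straight part excludes $O_\gamma(1)$ arcs of total length $O_\gamma(\sqrt\rho)$.

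For (a), only finitely many $\theta$ have a turning circle through a nonzero grid point. Let $V$ be the complement of open arcs of total length $\gamma$ around these headings. By compactness, for small $\rho$ the turning circles of all $\theta\in V$ have distance at least $\rho$ from $\Lambda\setminus\{0\}$.

For (b), we may assume that $\kappa\le1$ and that $R\kappa$ is at most half the length of a shortest grid vector. A turn through at most $\kappa$ then stays away from $\Lambda\setminus\{0\}$. For small $\rho$, the excluded arcs cover at most half of the angles in $[\kappa/2,\kappa]$, and they leave an arc of length $\rho$.
\end{proof}

\begin{lemma}\label{lem:stop}
There is $e_0=e_0(\gamma,\rho)>0$ for which the following holds. Suppose $(\theta,x,\phi)$ is regular, $|x|\ge2K$, $\eps c\le e_0$, and both $(\theta,u)$ and $(\phi,u)$ are clear. Then every cheap stop $(p,\chi)$, with $p=A+su+yJu$, satisfies
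\begin{gather}
2f(\angle(\chi,u))\le\eps c,\label{eq:heading}\\
0<s<L,\qquad|y|\le(1+\gamma)\,\delta\sqrt{s(L-s)}.\label{eq:ellipse}
\end{gather}
\end{lemma}

\begin{proof}
Apply the notation of~\eqref{eq:excess} to the concatenated curve through the stop, so that $e\le\eps c\le e_0\le1$. For $0\le\psi_0\le\psi\le\pi$,
\[
\cos\psi_0-\cos\psi=2\sin\tfrac{\psi+\psi_0}2\sin\tfrac{\psi-\psi_0}2\ge1-\cos(\psi-\psi_0).
\]
If $v$ ever equalled $-u$, then $\psi-\psi_0\ge\gamma/2$ on an interval of length $R\gamma/4$, which is impossible for small $e_0$. During the two reference turns we also have $v\ne u$, so $v$ and $v_0$ lie on the same side of $\R u$. Hence $\angle(v,v_0)=\psi-\psi_0$ throughout, and
\begin{equation}\label{eq:stable}
\int_0^\ell|v-v_0|^2\le2e.
\end{equation}

Let the stop occur at time $r$, and suppose that $r\le K$. By~\eqref{eq:stable} and Cauchy--Schwarz, $|p-\Gamma_{\theta,u}(r)|\le\sqrt{2Ke_0}$, which we may take to be less than $\min(\rho,2R)$. Clearness gives $p=0$. A nontrivial admissible curve of length at most $\pi R$ advances along its middle tangent, and advances by at least $2R$ if its length is $\pi R$. So $r>\pi R$. Since $|\Gamma_{\theta,u}|$ is nondecreasing, $|\Gamma_{\theta,u}(r)|\ge2R$, a contradiction. Thus $r>K$. Traced backward from $x$, the reference curve is $x-\Gamma_{\phi,u}$, so the same argument gives $\ell-r>K$.

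It follows that $\psi_0=0$ on $[r-\pi R,r+\pi R]$. There $\psi(r')\ge\angle(\chi,u)-|r'-r|/R$, and~\eqref{eq:excess} gives~\eqref{eq:heading}.

The points $\int_0^rv_0$ and $x-\int_r^\ell v_0$ both lie on the line $AB$. Hence $y^2\le r\int_0^r|v-v_0|^2$ and $y^2\le(\ell-r)\int_r^\ell|v-v_0|^2$. Together with~\eqref{eq:stable}, these give
\[
y^2\le2e\,r(\ell-r)/\ell\le\delta^2r(\ell-r).
\]
Finally, $s=\int_0^r\cos\psi-R\sin\alpha\ge r-R\alpha-e\ge r/(1+\gamma)$ by the choice of $K$. Likewise $L-s\ge(\ell-r)/(1+\gamma)$. This proves~\eqref{eq:ellipse}.
\end{proof}

\subsection{Routes Through Prescribed Stops}

\begin{lemma}\label{lem:route}
Consider a motion with $|x|\ge12R$, and states $(p_i,\chi_i)$, $1\le i<m$, with $\angle(\chi_i,u)\le\eta\le\pi$. Put $p_0=A$, $p_m=B$, and $p_i-p_{i-1}=s_iu+y_iJu$. If every $s_i>4R$, then the route through these states costs at most
\[
c+2(m-1)f(\eta)+\sum_{i=1}^m\frac{(|y_i|+R\eta^2)^2}{2(s_i-4R)}.
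\]
\end{lemma}

\begin{proof}
First consider a lane change, that is, a displacement $su+yJu$ with $s>2R$ and with heading $u$ at both ends. Turn through an angle $\alpha$, drive straight, and turn back. By continuity some $\alpha\in[0,\pi/2)$ solves
\[
|y|=(s-2R\sin\alpha)\tan\alpha+2R(1-\cos\alpha).
\]
The length of this curve exceeds $s$ by
\[
\int(1-\cos\psi)\le\tan\frac\alpha2\int\sin\psi\le\frac{|y|\tan\alpha}2\le\frac{y^2}{2(s-2R)}.
\]
Now keep the optimal curve before $A$ and after $B$. Enter stop $i$ by a shortest turn from $u$ to $\chi_i$, leave it by the turn back to $u$, and join these pieces by lane changes. Each turn has length at most $f(\eta)$ more than its progress along $u$. It moves at most $R$ along $u$ and at most $R\eta^2/2$ across $u$. Adding the losses proves the lemma.
\end{proof}

\section{Corridors in the Grid}

\subsection{The Spacing of Possible Stops}

Condition~\eqref{eq:ellipse} suggests the inner product norm
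\[
\|z\|_u=\big((u\cdot z)^2+\delta^{-2}\det(u,z)^2\big)^{1/2}\ge|z|.
\]
A nonzero grid vector $w$ is \emph{visible} if it is not of the form $jv$ with $v\in\Lambda$ and an integer $j\ge2$. In that case $\Lambda$ lies on the lines $\det(w,z)\in\mathbb Z$, which we call \emph{$w$-rows}, and consecutive points of a row differ by $w$.

Let $w(u)$ be a $\|\cdot\|_u$-shortest nonzero grid vector, with $w(u)\cdot u\ge0$. It is visible. The $\|\cdot\|_u$-distance between adjacent $w(u)$-rows is
\[
\tau(u)=\frac1{\delta\|w(u)\|_u}\le\frac1{\delta|w(u)|}=O(1/\delta).
\]
If $\angle(u,u')\le\delta$, then the two norms differ by a factor of at most $3$, and so do $\tau(u)$ and $\tau(u')$.

\begin{lemma}\label{lem:tau}
(a) We have $\|w(u)\|_u\le2\delta^{-1/2}$ and $\tau(u)\ge\delta^{-1/2}/2$. Every point of the plane is within $\|\cdot\|_u$-distance $\tau(u)$ of $\Lambda$.

(b) If $r\ge\tau(u)$, a $\|\cdot\|_u$-ball of radius $2r$ contains between $\pi\delta r^2$ and $9\pi\delta r^2$ grid points.

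(c) For any arc $I\subseteq S^1$, $\int_I\tau(u)^2\,du=O\big(\delta^{-1}(1+|I|\ln\delta^{-1})\big)$.
\end{lemma}

\begin{proof}
A ball of radius $r$ has area $\pi\delta r^2$. Minkowski's theorem gives $\|w\|_u^2\le4/(\pi\delta)$ for $w=w(u)$, or equivalently $\|w\|_u\le4\tau/\pi$. Every point is within $\frac12(\tau^2+\|w\|_u^2)^{1/2}\le\tau$ of a grid point on the nearest row. This proves (a). Part (b) follows because the Voronoi cells for $\|\cdot\|_u$ have area one and radius at most $\tau$.

For (c), the directions with a given value $w(u)=w$ contribute at most
\[
\int_0^{2\pi}\frac{d\vartheta}{|w|^2(\delta^2\cos^2\vartheta+\sin^2\vartheta)}=\frac{2\pi}{\delta|w|^2}.
\]
Fix $u_0\in I$. Since $|\det(u,w(u))|\le2$, each $w$ that occurs satisfies $|\det(u_0,w)|\le2+|I||w|$. There are $O(W+|I|W^2)$ such vectors with $|w|\le W$. Summing over dyadic ranges of $|w|\le2\delta^{-1/2}$ proves (c).
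\end{proof}

\begin{lemma}\label{lem:long}
Let $\eps$ be small, $T\ge\tau(u)$, and $R\eta^3/3\le\eps T$. Suppose every $\|\cdot\|_u$-ball of radius $T$ contains the position of a lattice state whose heading is within $\eta$ of $u$. Then a motion with axis direction $u$ and $L\ge20T$ has a route of cost at most $(1+\eps)c$ through one or more such states, with $\|p_i-p_{i-1}\|_u\le22T$ for all $i$.
\end{lemma}

\begin{proof}
Divide $AB$ into $m\ge2$ equal parts of length between $10T$ and $20T$, and choose a state within $T$ of each interior division point. Then $s_i\ge8T$ and $|y_i|\le2\delta T$. Also $R=o(T)$, and
\begin{equation}\label{eq:eta}
R\eta^2=O((\eps T)^{2/3})=o(\delta T).
\end{equation}
By Lemma~\ref{lem:route}, the cost exceeds $c$ by at most $m(\eps T+9\delta^2T/14)\le10m\eps T\le\eps L$.
\end{proof}

\subsection{The Position of an Axis in its Corridor}

Fix $\theta$ and $\phi$, and let $\{\cdot\}$ denote the fractional part. For visible $w$ define
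\begin{gather*}
\xi_\theta(w)=\sgn\det(\theta,w)\,R\,(w\cdot\theta-|w|),\qquad y_0=\{\xi_\theta(w)\},\qquad y_1=\{-\xi_\phi(w)\},\\
k(w)=\xi_\theta(w)+\xi_\phi(w)+y_1-y_0\in\mathbb Z,\qquad g(w)=\sqrt{\min\big(y_0y_1,(1-y_0)(1-y_1)\big)}\le\tfrac12.
\end{gather*}
The numbers $y_0,y_1$ locate the two ends of an axis between adjacent $w$-rows. Indeed, suppose that $L\ge\delta^{-1/2}$, $|w|\le2\delta^{-1/2}$ and $\angle(w,u)=O_\gamma(1/L)$. Then $w\cdot u=|w|+o(1)$. Since $A=\pm RJ(\theta-u)$ and $x-B=\pm RJ(\phi-u)$,
\begin{equation}\label{eq:offset}
\det(w,A)=\pm R(w\cdot\theta-|w|)+o(1),\qquad\det(w,x-B)=\pm R(w\cdot\phi-|w|)+o(1).
\end{equation}
If the motion is regular, and $w$ is on the same side as $x$ of both $\R\theta$ and $\R\phi$, the signs are determined:
\begin{equation}\label{eq:xi}
\det(w,A)=\xi_\theta(w)+o(1),\qquad\det(w,x-B)=\xi_\phi(w)+o(1).
\end{equation}

\begin{lemma}\label{lem:equi}
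For each $\theta$ there is a large set of headings $\phi$ for which, for all $W\ge1$,
\[
\sum_{w\ \mathrm{visible},\ |w|\le W}\frac{g(w)}{|w|^2}=(1+O(\gamma))\ln W+O_\gamma(1).
\]
\end{lemma}

\begin{proof}
By partial summation it suffices to show that $\sum_{|w|\le W}g(w)=(\frac12+O(\gamma))W^2$ for $W\ge W_0(\gamma)$, where the sum is over visible $w$. In this proof $o(\cdot)$ refers to $W\to\infty$.

As a function of $(y_0,y_1)$, $g$ vanishes on the boundary of the unit square, so it is continuous on the torus. Its mean is $2\iint_{y_0+y_1\le1}\sqrt{y_0y_1}=\pi/12$. Approximate it uniformly to within $\gamma$ by a trigonometric polynomial, of degree $n$ in each variable. There are $(6/\pi+o(1))W^2$ visible vectors with $|w|\le W$, so the constant term contributes the required amount.

The lines $\R\theta$ and $\R\phi$ contain at most four visible vectors and cut the plane into at most four convex sectors. On each sector, a nonconstant term is a multiple of
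\[
\exp\big(2\pi iR\,[(m+m')|w|-(m\theta+m'\phi)\cdot w]\big),\qquad(m,m')\ne(0,0),\quad|m|,|m'|\le n.
\]
Remove the visibility condition by M\"obius inversion, writing $w=jv$. The terms with $j>n'$ contribute $O(W^2/n')$. Choose $n'=n'(\gamma)$ so that their total over the whole polynomial is at most $\gamma W^2$. It remains to bound by $o(W^2)$ the sum of $\exp(2\pi i(b|v|-\zeta\cdot v))$ over the grid points of a convex sector of radius at most $W$. Here $b=jR(m+m')$, $\zeta=jR(m\theta+m'\phi)$ and $j\le n'$. Fix a basis $v_1,v_2$ of $\Lambda$.

Suppose $b\ne0$. We use van der Corput's test~\cite[Theorem~2.2]{GK}: if $\mu\le|P''|\le C\mu$ on an interval of length $X$, the sum of $\exp(2\pi iP)$ over its integers is $O(CX\mu^{1/2}+\mu^{-1/2})$. Along a $v_1$-row, the second derivative of the phase is $b\det(v_1,v)^2/|v|^3$. For fixed $\nu>0$, each row with $|\det(v_1,v)|\ge\nu W$ therefore contributes $O_{\gamma,\nu}(W^{1/2})$. The other rows contain $O(\nu W^2+W)$ points. Since $\nu$ is arbitrary, the sum is $o(W^2)$, uniformly in $\zeta$.

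Suppose $b=0$, so that $\zeta=jmR(\theta-\phi)$ with $m\ne0$. Exclude all $\phi$ for which one of these finitely many vectors is within $\nu'$ of the dual lattice of $\Lambda$. The excluded headings lie in $O_\gamma(1)$ discs of radius at most $\nu'/R$, so for small $\nu'=\nu'(\gamma)$ a large set remains. On this set, one of $\zeta\cdot v_1$ and $\zeta\cdot v_2$ has distance $\Omega(\nu')$ from $\mathbb Z$. Summing geometric series along the corresponding rows gives $O_\gamma(W)$.
\end{proof}

Two further estimates are shared by the upper and lower bounds. Bounding a minimum by a geometric mean gives, for $X>0$,
\begin{equation}\label{eq:short}
\sum_{0<|w|\le2\delta^{-1/2}}\left(1+\frac{\min(X,1/(\delta|w|))}{|w|}\right)=O\big(\delta^{-1}+X^{1/2}\delta^{-3/4}\big).
\end{equation}
Next, let $b(r)=(3\eps r/R)^{1/3}$, the approximate heading error that a trip of length $r$ can afford. Let $L_0=\delta^{-1/2}/\gamma$. Since $hb(r)=\pi(r/D_h)^{1/3}$,
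\begin{equation}\label{eq:b}
\int_0^{D_h}(2\pi-2hb(r))\,r\,dr=\frac{\pi D_h^2}7,\qquad\text{and}\qquad\frac1r=O(\gamma\,b(r))\ \text{ for }r\ge L_0.
\end{equation}

\section{Computing a Near-Minimal Control Set}

\subsection{The Construction}

Let $H=H_h$, $\eta=\pi/h$ and $T(u)=\max(\tau(u),D_h)$. Note that $R\eta^3/3=\eps D_h$. Let $\chi(u)$ be a heading nearest to $u$, and let $\mathcal U$ be a set of $\lceil2\pi/\delta\rceil$ equally spaced directions. The control set $E$ has two parts.

\begin{description}
\item[Connecting motions:] all $(\theta,x,\phi)$ such that, for some $u\in\mathcal U$ within angle $\eta+\delta$ of $\theta$ or of $\phi$, and for some choice of signs,
\[
\|x\pm RJ(\theta-u)\pm RJ(\phi-u)\|_u\le250\,T(u).
\]
\item[Direct motions:] all motions with $|x|<12R$, and all other motions with $L<20T(u)$ that fail the following test. Let $p$ be a grid point $\|\cdot\|_u$-nearest to the midpoint $M$ of the axis. The motion passes if the route through $(p,\chi(u))$ costs at most $(1+\eps)c$.
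\end{description}

Every member of $E$ has $|x|=O(1/\eps)$. Testing membership requires only Dubins paths, which have closed forms, and shortest and closest vectors in a planar lattice. Thus $E$ is computable in polynomially many operations. It does not depend on $\gamma$.

\begin{lemma}\label{lem:span}
For small $\eps$, the set $E$ $(1+\eps)$-spans $\Lambda\times H_h$. Each heading starts at most $(O(1/h)+o(1))\,h\Psi(h)$ connecting motions.
\end{lemma}

\begin{proof}
A motion that is not direct has a route of cost at most $(1+\eps)c$ whose stops all have heading $\chi(u)$, with $\|p_i-p_{i-1}\|_u\le22T(u)$. This route comes from the test if $L<20T(u)$, and from Lemmas~\ref{lem:tau}(a) and~\ref{lem:long} otherwise.

Each leg begins or ends with heading $\chi(u)$. Its displacement is $p_i-p_{i-1}$, plus $A=\pm RJ(\theta-u)$ for the first leg and $x-B=\pm RJ(\phi-u)$ for the last. By~\eqref{eq:eta}, $\|RJ(\chi(u)-u)\|_u\le R+R\eta^2/\delta=o(T(u))$. Each leg therefore satisfies the defining inequality at $u$ with $23$ in place of $250$. Moving $u$ to the nearest member of $\mathcal U$ costs a factor of at most $9$ and an additive $2R$. Hence all legs are connecting motions.

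Fix $\theta$ and $\phi$. By Lemma~\ref{lem:tau}(b), each eligible $u\in\mathcal U$ contributes $O(\delta T(u)^2)$ displacements. The total is at most a constant times the integral of $T^2$ over two arcs of length $O(\eta+\delta)$. By Lemma~\ref{lem:tau}(c), this is $O((\eta+\delta)\Psi(h)+\delta^{-1})$. Now sum over $\phi$.
\end{proof}

\subsection{The Number of Direct Motions}

\begin{lemma}\label{lem:direct}
For any $\theta,\phi\in H_h$ there are $O(\Psi(h))$ direct motions $(\theta,x,\phi)$. If $\phi$ lies in the large set of Lemma~\ref{lem:equi}, there are at most $(1+O(\sqrt\gamma)+o(1))\Psi(h)$.
\end{lemma}

\begin{proof}
The motions with $|x|<12R$ or $L<L_0$ number $O_\gamma(\delta^{-1})$, which is negligible by~\eqref{eq:negl}. Write $\beta=\angle(u,\chi(u))$. We divide the remaining direct motions into three classes.

\smallskip\noindent\textbf{Class 1: $2f(\beta)>(1-\gamma)\eps L$.}
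Here $\beta\ge(1-\gamma)b(L)$. Each point $z$ of the Euclidean Voronoi cell of $x$ has $|z|=L+O(1)$ and $\angle(z,u)=O(1/L)$. By~\eqref{eq:b}, $z$ makes an angle of at least $(1-O(\gamma))b(|z|)$ with every heading. By~\eqref{eq:b} and scaling, the set of all such $z$ has area $(1+O(\gamma))\pi D_h^2/7$. This bounds the size of the class.

\smallskip
For a motion outside Class 1, define $\lambda$ by $\|p-M\|_u=\lambda L/2$, and write $p=A+su+yJu$. Suppose $\lambda\le1-\gamma$. Then $s$ and $L-s$ are at least $\gamma L/2$, and $y^2\le\lambda^2\delta^2s(L-s)$. Also $R\beta^2=O((\eps L)^{2/3})=o(\delta L)$. By Lemma~\ref{lem:route}, the tested route costs at most
\begin{equation}\label{eq:test}
c+2f(\beta)+(\lambda^2+o(1))\eps L.
\end{equation}

\smallskip\noindent\textbf{Class 2: not in Class 1, and $L<D_h/\gamma$.}
By~\eqref{eq:test}, failure of the test implies $\lambda^2>\gamma/2$. Since $\lambda L/2\le\tau(u)$, we get $L=O_\gamma(\tau(u))$. For $w=w(u)$ we then have $L|\det(w,u)|\le L/\tau(u)=O_\gamma(1)$. Now
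\begin{equation}\label{eq:row}
\det(w,x)=\det(w,A)+\det(w,x-B)+L\det(w,u).
\end{equation}
By~\eqref{eq:offset}, for a given $w$ the point $x$ lies on one of $O_\gamma(1)$ rows. Moreover $|x|=O_\gamma(\min(D_h,1/(\delta|w|)))$. By~\eqref{eq:short} and~\eqref{eq:negl}, the class has size $o(\Psi(h))$.

\smallskip\noindent\textbf{Class 3: not in Class 1, and $L\ge D_h/\gamma$.}
Here $2f(\beta)\le\eps D_h\le\gamma\eps L$, so failure of the test implies $\lambda>1-\gamma$. Let $w=w(u)$. Then $L\le3\tau(u)=O(1/\delta)$ and $L|\det(w,u)|\le3$. Thus $\angle(w,x)=O(1/L)$, and for a given $w$ the point $x$ lies on one of $O(1)$ rows. Discard the $O(1/\delta)$ motions with $x$ within a sufficiently large constant distance of $\R\theta$ or $\R\phi$. The others satisfy~\eqref{eq:xi}.

Subtract the integer $\lfloor\det(w,M)\rfloor$ from $\det(w,A)$ and $\det(w,B)$, and call the results $z_0$ and $z_1$. Put $\bar z=(z_0+z_1)/2$ and $\mu=\min(\bar z,1-\bar z)$. The $\|\cdot\|_u$-distance from $M$ to the nearest $w$-row is $\mu\tau(u)$. Since $\|w\|_u\le2\gamma L$,
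\[
\mu\tau(u)\ge\lambda L/2-\|w\|_u/2\ge(1-3\gamma)L/2.
\]
Consequently
\[
\delta^2L^2(u\cdot w)^2+(z_1-z_0)^2=(L/\tau(u))^2\le\big(2\mu+O(\gamma)\big)^2.
\]
This shows that $z_0,z_1\in[-O(\gamma),1+O(\gamma)]$, and that
\[
\delta^2L^2(u\cdot w)^2\le4\min\big(z_0z_1,(1-z_0)(1-z_1)\big)+O(\gamma).
\]
If $z_0$ or $z_1$ lies outside $[\gamma,1-\gamma]$, then $\delta L|w|=O(\sqrt\gamma)$. Otherwise~\eqref{eq:xi} gives $z_i=y_i+o(1)$. In that case $\delta L|w|\le2g(w)+O(\sqrt\gamma)$, and~\eqref{eq:row} places $x$ on the single row $\det(w,x)=k(w)$. In both cases $w\cdot x>0$. The points of a row are $|w|$ apart, so each $w$ accounts for at most
\[
\frac{2g(w)+O(\sqrt\gamma)}{\delta|w|^2}+O(1)
\]
motions. Sum over visible $w$ with $|w|\le2\delta^{-1/2}$. The result is always $O(\delta^{-1}\ln\delta^{-1})$. When Lemma~\ref{lem:equi} applies, it is at most $(1+O(\sqrt\gamma)+o(1))\,\delta^{-1}\ln\delta^{-1}$.
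\end{proof}

At most $O(\gamma h)+O_\gamma(1)$ members of $H_h$ lie outside a large set. Lemmas~\ref{lem:span} and~\ref{lem:direct} therefore bound the branching factor of $E$ by
\begin{equation}\label{eq:upper}
\big(1+O(\sqrt\gamma)+O_\gamma(1/h)+o(1)\big)\,h\Psi(h).
\end{equation}

\section{Lower Bounds and the Choice of Headings}

In this section $H$ is arbitrary. A \emph{gap} of $H$ is an arc between consecutive headings.

\begin{lemma}\label{lem:gap}
Fix $\kappa>0$. As $\eps\to0$, every $H$ with a gap longer than $\kappa$ has $N(\eps,H)=\Omega_\kappa(\eps^{-2})$.
\end{lemma}

\begin{proof}
Let $\theta$ be an endpoint of the gap. Lemma~\ref{lem:clear}(b), applied with $\gamma=1/10$ and $\kappa/2$, gives an arc of clear directions, of length $\rho$ and at angle at least $\rho$ from all of $H$. Consider the motions $(\theta,x,\theta)$ with $x/|x|$ in the middle half of this arc. When $|x|$ exceeds a constant, they are regular and $u$ lies in the arc. By~\eqref{eq:heading}, they are forced whenever $\eps c<\min(e_0,2f(\rho))$. There are $\Omega_\kappa(\eps^{-2})$ such $x$.
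\end{proof}

\begin{lemma}\label{lem:lower}
For each small $\gamma$ there is $\kappa>0$ such that the following holds for all sufficiently small $\eps$. If no gap of $H$ is longer than $\kappa$, then for some integer $h'\ge1$,
\[
N(\eps,H)\ge(1-O(\sqrt\gamma))\,h'\Psi(h').
\]
If $H=H_h$, then $(1-O(\gamma))h\le h'\le h$.
\end{lemma}

\begin{proof}
Let $V$ be as in Lemma~\ref{lem:clear}(a). For small $\kappa$ there is a heading $\theta\in H\cap V$. Let $V'$ be the intersection of $V$ with the large set that Lemma~\ref{lem:equi} gives for $\theta$. Put $H'=H\cap V'$, $h'=|H'|$ and $D=D_{h'}$. For small $\kappa$ we have $h'\ge1/\kappa$, and the assertion about $H_h$ holds. It suffices to find $(1-O(\sqrt\gamma))\Psi(h')$ forced motions $(\theta,x,\phi)$ for each $\phi\in H'$.

Intersect $V'$ with the large sets of clear directions for $\theta$ and for $\phi$, and delete $\pm\theta,\pm\phi$. Then widen each deleted arc or point by $\rho'$ on both sides. For a small $\rho'=\rho'(\gamma)$, the remaining set $U$ is large. Take $\kappa<\rho'/2$. Suppose $|x|\ge L_0$ and $x/|x|$ is within $\rho'/4$ of $U$. Then the motion is regular, both $(\theta,u)$ and $(\phi,u)$ are clear, and the heading of $H$ nearest to $u$ lies in $H'$. All motions below are of this kind.

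\smallskip\noindent\textbf{Motions with no suitable heading.}
For a constant $C$, let $Z$ be the set of points $z$ with
\[
z/|z|\in U,\qquad2L_0\le|z|\le D,\qquad\angle(z,\chi)\ge(1+C\gamma)b(|z|)\ \text{ for all }\chi\in H'.
\]
Each heading removes an angle of at most $2(1+C\gamma)b(r)$ from the circle of radius $r$. By~\eqref{eq:b}, the area of $Z$ is at least $(1-O(\gamma))\pi D^2/7-O_\gamma(\delta^{-1})$. At least this many grid points $x$ have a Euclidean Voronoi cell that meets $Z$.

For such an $x$, let $\beta\le\kappa$ be the angle from $u$ to the nearest heading. If $C$ is sufficiently large, the second part of~\eqref{eq:b} gives $\beta\ge(1+\gamma)b(c)$. For small $\kappa$ it follows that
\[
2f(\beta)\ge(1-\kappa^2/20)(1+\gamma)^3\eps c>\eps c,\qquad\eps c\le2\eps D=O(\kappa^3)\le e_0.
\]
By~\eqref{eq:heading}, the motion is forced.

\smallskip\noindent\textbf{Motions confined to a corridor.}
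Let $X=2\max(L_0,D)$. Take a visible $w$ with $|w|\le\delta^{-1/2}$, $w/|w|\in U$, and $y_0,y_1\in[\gamma,1-\gamma]$. Take a grid point $x$ with
\begin{equation}\label{eq:family}
\det(w,x)=k(w),\qquad X\le\frac{w\cdot x}{|w|}\le(1-2\gamma)\frac{2g(w)}{\delta|w|}.
\end{equation}
The choice of $X$ ensures that $x$ was not counted above. Since $|k(w)|\le1+4R|w|$, the point $x$ is within $O(1)$ of the line $\R w$. Hence $L=w\cdot x/|w|+O(1)$, $\eps c=O(\delta)$ and $\angle(w,u)=O(1/L)$, and~\eqref{eq:xi} applies. With $j=\lfloor\xi_\theta(w)\rfloor$, it gives
\[
z_0:=\det(w,A)-j=y_0+o(1),\qquad z_1:=\det(w,B)-j=y_1+o(1).
\]
If a point $p=A+su+yJu$ satisfies~\eqref{eq:ellipse}, then
\begin{align*}
\det(w,p)-j&=\frac{z_0(L-s)+z_1s}L+y\,(w\cdot u)\\
&\ge\big(2\sqrt{z_0z_1}-(1+\gamma)\delta L|w|\big)\frac{\sqrt{s(L-s)}}L>0.
\end{align*}
The last step uses~\eqref{eq:family} and $g(w)\ge\gamma$. The same calculation with $1-z_0$ and $1-z_1$ gives $\det(w,p)-j<1$. So $p$ lies strictly between two rows and is not a grid point. By Lemma~\ref{lem:stop}, the motion is forced.

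Distinct vectors $w$ give distinct points $x$. Indeed, $L|\det(w,u)|=|z_1-z_0|<1$. If $w$ and $w'$ gave the same $x$, then $|\det(w,w')|<(|w|+|w'|)/L<1$. They would be parallel visible vectors, each with a positive inner product with $x$, and hence equal.

It remains to count the solutions of~\eqref{eq:family}. A given $w$ has at least
\[
(1-2\gamma)\frac{2g(w)}{\delta|w|^2}-\frac{\min(X,1/(\delta|w|))}{|w|}-1
\]
of them. By~\eqref{eq:short} and~\eqref{eq:negl}, the subtracted terms sum to $o(\Psi(h'))$. The vectors with $w/|w|\notin U$ lie in $O_\gamma(1)$ sectors of total angle $O(\gamma)$, so they contribute $O(\gamma\ln\delta^{-1})+O_\gamma(1)$ to $\sum|w|^{-2}$. The vectors with $y_0$ or $y_1$ outside $[\gamma,1-\gamma]$ have $g(w)\le\sqrt\gamma$. Lemma~\ref{lem:equi} with $W=\delta^{-1/2}$ therefore gives at least $(1-O(\sqrt\gamma))\,\delta^{-1}\ln\delta^{-1}-o(\Psi(h'))$ forced motions. Adding the two families completes the proof.
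\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
The function $\Psi$ is decreasing. For $h\ge2\pi/\kappa$, Lemma~\ref{lem:lower} therefore gives $N(\eps,H_h)\ge(1-O(\sqrt\gamma))h\Psi(h)$. Together with~\eqref{eq:upper}, and since $\gamma$ is arbitrary, this proves the asymptotic formula.

For the estimate that is uniform in $h$, fix one small $\gamma$. The bound~\eqref{eq:upper} holds for all $h\ge1$. For $h<2\pi/\kappa$ we have $F(\eps,h)=O(\eps^{-2})$, and Lemma~\ref{lem:gap} supplies the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:best}]
Write $F(\eps,h)=Ph^{-5}+Qh$. Over real $h>0$, its minimum is $\frac65Qh_*$, attained at $h_*=(5P/Q)^{1/6}$. These are the two expressions in the theorem. Since $h_*\to\infty$, Theorem~\ref{thm:size} gives the upper bound.

For the lower bound, fix $\gamma$ and take $\kappa$ from Lemma~\ref{lem:lower}. If $H$ has no gap longer than $\kappa$, then $N(\eps,H)\ge(1-O(\sqrt\gamma))\frac65Qh_*$. Otherwise Lemma~\ref{lem:gap} gives a larger bound for small $\eps$.
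\end{proof}

\section{Headings that Vary with Position}

The factor $h$ in $h\Psi(h)$ is the price of offering every heading at every grid point. A route needs a suitable heading only somewhere along its axis, so the headings can be shared among many grid points.

We use one more counting estimate. For $X\ge1$, let $Y(X)$ be the set of grid points within distance $4R$ of some $z$ that satisfies $\|z\|_u\le600\tau(u)$ for some $u$ with $\tau(u)>X$. For such $z$ and $w=w(u)$,
\[
|w|<1/(\delta X),\qquad|\det(w,z)|\le600,\qquad|z|\le600/(\delta|w|).
\]
Each $w$ therefore accounts for $O(1/(\delta|w|))$ grid points. Summing over $w$ gives
\begin{equation}\label{eq:Y}
|Y(X)|=O(1/(\eps X)).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:vary}]
(a) Let $X=C\eps^{-5/14}\ln^{3/7}(1/\eps)$ and $\eta=b(X)$, and now put $T(u)=\max(\tau(u),X)$. Choose $\omega(p)$ uniformly and independently for each class of $\Lambda/q\Lambda$.

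By Lemma~\ref{lem:tau}(b), a $\|\cdot\|_u$-ball of radius $2T(u)$ contains at least $\pi\delta X^2$ grid points. They lie in distinct classes because $T(u)=O(1/\delta)$. The probability that none has $\angle(\omega(p),u)\le\eta/2$ is at most $\exp(-\delta X^2\eta/2)$, which is at most $\eps^3$ for large $C$. By a union bound over $u\in\mathcal U$ and the $q^2$ classes of centers in $\Lambda$, some $\omega$ avoids all of these events.

An arbitrary direction is within $\delta\le\eta/2$ of some $u'\in\mathcal U$, and an arbitrary center is within $\|\cdot\|_{u'}$-distance $\tau(u')$ of $\Lambda$. Hence the hypothesis of Lemma~\ref{lem:long} holds for every $u$, with radius $27T(u)$.

Join each state to all states whose displacement is within $4R$ of a ball $\{\|z\|_u\le600T(u)\}$ for some $u$. These edges include all motions that are too short for Lemma~\ref{lem:long}, and all legs of the routes that it provides. So the graph preserves distances to within $1+\eps$. The directions with $\tau(u)\le X$ contribute $O(X^2)$ displacements. By~\eqref{eq:Y}, the others contribute $O(\eps^{-9/14})=O(X^2)$. Each displacement carries at most $|H|+1$ headings.

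(b) Let $\theta$ be the common heading and $X=c_0\eps^{-5/14}$, where $c_0=c_0(n)$ is small. Lemma~\ref{lem:clear}(b), with $\gamma=1/10$ and $\kappa=1$, gives an arc of clear directions. Consider the $\Omega(X^2)$ motions $(\theta,x,\theta)$ with $X\le|x|\le2X$ and $x/|x|$ in the middle half of this arc. Discard those with $\tau(u)>X$. By~\eqref{eq:Y}, they number $o(X^2)$.

Suppose a remaining motion, started at the grid point $p$, has a cheap stop $(p+z,\chi)$. By~\eqref{eq:ellipse} and Lemma~\ref{lem:tau}(b), $z$ lies in a set of $O(\delta X^2)$ grid points that depends only on $x$. By~\eqref{eq:heading}, $\angle(\chi,u)=O(b(X))$. Since $1/X=o(b(X))$, any one heading $\chi$ meets this condition for only $O(b(X)X^2)$ values of $x$.

Average over $p\in\Lambda/q\Lambda$. For each $z$, the set $H(p+z)$ has the same distribution as $H(p)$. The average number of remaining motions that have a cheap stop is therefore
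\[
O\big(\delta X^2\cdot n\cdot b(X)X^2\big)=O\big(nc_0^{7/3}\big)X^2.
\]
For small $c_0$, some state $(p,\theta)$ thus starts $\Omega(X^2)$ forced motions.
\end{proof}

\section{Conclusions and Future Work}

For the Dubins car in free space, with small $\eps$ and many equally spaced headings, the forced motions determine the optimal branching factor up to a factor $1+o(1)$. This is why an asymptotically optimal control set can be found without integer programming. The formula also shows that a coarser lattice need not have a smaller control set. While $1\ll h\ll h_*$, doubling the number of headings divides the branching factor by about $32$.

Our estimates keep the ratio of turning radius to grid spacing fixed, and give no rate of convergence. They do not predict the optima of the small bounded instances in~\cite{BS19}. For a fixed number of equally spaced headings we obtain the order $\eps^{-2}$ but not its constant. It also remains open whether the logarithm in Theorem~\ref{thm:vary}(a) can be removed, and what the corresponding laws are for vehicles that can reverse, that require continuous curvature, or that move in three dimensions.

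\end{document}
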